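\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amssymb,amsmath,amsfonts}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf 1}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\ee}{\mathbf e}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf On near-optimality of the barrier strategy for a general L\'evy risk process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\large\bf Abstract} \ De Finetti's dividend problem is studied for a L\'evy risk process with jumps in both directions. The only standing assumption is that the large upward jumps have a finite mean, which is needed for the value to be finite. We prove that one barrier $b^*$ earns at least half of the optimal value $V_*$ from every initial capital, and that $1/2$ is the exact worst-case constant for this barrier. The proof rests on the sharp estimate $h\le V_*\le 2h$, where $h$ is the initial capital plus the expected deficit at ruin of an auxiliary process with zero mean. A second barrier, given by an elementary equation in the L\'evy triplet and the discount rate, earns at least one third. No choice of a single barrier can guarantee more than $(\sqrt5-1)/2$ in all models. When the downward jumps have a density, we also bound the loss of a suitable barrier by a measure of how far their tail is from being log-convex. This bound contains the existence of an optimal barrier, asserted for completely monotone densities by Yuen and Yin (2011) [arXiv:1101.0447].

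\medskip
\noindent{\bf Keywords}\; L\'evy processes $\cdot$ Optimal dividend problem $\cdot$ Barrier strategy $\cdot$ Deficit at ruin $\cdot$ Ladder heights $\cdot$ Sharp constants

\section{The model and problem setting}

Let $X=\{X_t:t\ge0\}$ be a real L\'evy process with triplet $(a,\sigma^2,\Pi)$, equipped with the usual augmentation of its natural filtration. We write $P_x$ and $E_x$ when $X_0=x$, and omit the subscript when $x=0$. The generator of $X$ is
\begin{equation}\label{gen}
\Gamma f(x)=\frac12\sigma^2f''(x)+af'(x)+\int\big[f(x+y)-f(x)-f'(x)y\ind_{\{|y|<1\}}\big]\Pi(dy).
\end{equation}
Throughout the paper we assume that
\begin{equation}\label{mean}
\int_{[1,\infty)}y\,\Pi(dy)<\infty .
\end{equation}
The measure $\Pi$ may have atoms or a singular part, the downward jumps may have infinite mean, and the paths may have bounded or unbounded variation.

A dividend strategy $\xi=\{L^\xi_t:t\ge0\}$ is an adapted, right-continuous, non-decreasing process with $L^\xi_{0-}=0$. It leaves the surplus $U^\xi_t=X_t-L^\xi_t$, and ruin occurs at $\tau^\xi=\inf\{t\ge0:U^\xi_t<0\}$. The strategy is admissible if no lump sum exceeds the available capital, that is, if $U^\xi_t\ge0$ whenever $t\le\tau^\xi$ and $\Delta L^\xi_t>0$. For a discount rate $\delta>0$ and $x\ge0$, put
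$$V_\xi(x)=E_x\Big(\int_{[0,\tau^\xi]}e^{-\delta t}dL^\xi_t\Big),\qquad V_*(x)=\sup_\xi V_\xi(x),$$
where the supremum is over admissible strategies. If (\ref{mean}) fails, then paying out the first jump of size at least $1$ already has infinite value for $x>0$.

The problem was posed by de Finetti (1957), who solved it by a barrier strategy for the simple random walk. In the Cram\'er--Lundberg model a band strategy is optimal (Gerber (1969)), and Azcue and Muler (2005) gave an example in which no barrier is optimal. For spectrally negative L\'evy processes, Avram et al. (2007) expressed the value of a barrier through the scale function. A barrier was then shown to be optimal when the L\'evy measure has a completely monotone density (Loeffen (2008)), a log-convex density (Kyprianou et al. (2010)), or a log-convex tail (Loeffen and Renaud (2010)). No shape condition is needed for spectrally positive processes (Bayraktar et al. (2013)). For renewal models, Miao (2026) recently characterized, among claim laws with continuous non-decreasing hazard, those for which a barrier is always optimal.

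For jumps in both directions, Yuen and Yin (2011) stated that a barrier is optimal if the L\'evy density is completely monotone on each half-line. They conjectured that a log-convex density of the downward jumps suffices, and Yin et al. (2015) stated such a result under an exponential moment condition on the upward jumps. Noba (2021), who treated the two-sided problem with capital injection, remarked that both proofs seem to have flaws. Indeed, both papers take the value below the barrier to be a multiple of one solution of $\Gamma f=\delta f$ on $(0,\infty)$. This does not account for jumps across the barrier, beyond which the value is linear and that solution is not. We use no result of these two papers, and we define the barrier level differently.

When no barrier is optimal, one would like to know how much is lost by using one. Cohen and Young (2021) answered this asymptotically for the Cram\'er--Lundberg model under diffusion scaling. None of the works above gives a guarantee that is uniform over all models. Our aim is to remove the hypothesis on the shape of $\Pi$ from the theorem of Yuen and Yin and to find what remains true. Under (\ref{mean}) alone we show that $V_{b^*}\ge V_*/2$ for one barrier $b^*$, and that this constant cannot be improved for $b^*$. The method is to replace discounting by downward jumps of a size chosen to make the mean zero. After this change, maximizing dividends amounts to maximizing the expected deficit at ruin.

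Section 2 proves the central inequality for random walks. Section 3 introduces the zero-mean process and relates it to barrier strategies. The main results are stated and proved in Section 4. Section 5 gives examples, including those which show sharpness, and closes with a remark.

\section{Two lemmas on a random walk with zero mean}

In this section all space variables are integers. Fix $n\ge1$. Let $Z$ be a compound Poisson process on $\mathbb Z$ which jumps by $i\neq0$ at rate $q_i$, where
$$0<\lambda=\sum_iq_i<\infty,\qquad q_i=0\ \text{ for } i<-n,\qquad \sum_i iq_i=0 .$$
Its generator is $\A f(x)=\sum_iq_i(f(x+i)-f(x))$. Since the mean is zero, $\A$ maps the function $x^+=\max(x,0)$ to
$$g(x)=\sum_{j\ge1}q_{-j}(j-x)^+,\qquad x\ge0 .$$

The first lemma solves the dynamic programming equation for the largest expected deficit $u$. The number $\beta(x)$ below is the surplus kept after the optimal payment at $x$. The construction of $u$ is standard value iteration. The point of the lemma is the upper bound in (\ref{key}).

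\begin{lemma}\label{L1}
There is a non-decreasing function $u:\mathbb Z\to[0,n]$, which vanishes for $x<0$, has $u(0)\ge1$ and is constant for $x\ge n-1$, with the following property. If $r=-\A u$ and $\beta(x)=\min\{y\ge0:u(y)=u(x)\}$, then
\begin{equation}\label{key}
g(x)\le r(x)\le\sum_{j>x-\beta(x)}q_{-j}\,(j-\beta(x))^+,\qquad x\ge0 .
\end{equation}
In particular, $r(x)=g(x)$ whenever $\beta(x)=x$.
\end{lemma}

\noindent{\bf Proof.} \ Let $\mathcal C$ be the set of non-decreasing functions which vanish for $x<0$, take values in $[1,n]$ for $x\ge0$, and are constant for $x\ge n-1$. For $f\in\mathcal C$ and $x,y\ge0$, put
$$Sf(y)=\frac1\lambda\Big(g(y)+\sum_iq_if(y+i)\Big),\qquad Qf(x)=\max_{0\le y\le x\wedge(n-1)}Sf(y),$$
and let $Qf(x)=0$ for $x<0$. The number $Sf(y)$ is a weighted average of the values $f(y+i)$ with $y+i\ge0$ and the values $-(y+i)$ with $-n\le y+i<0$. All of these lie in $[1,n]$. Thus $Q$ maps $\mathcal C$ into itself, and it preserves order. Its iterates, started from the smallest element $\ind_{[0,\infty)}$, increase to a fixed point $u\in\mathcal C$.

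We have $r-g=\lambda(u-Su)$. For $0\le x\le n-1$, the equation $u=Qu$ gives $u(x)\ge Su(x)$. For $x\ge n$ the same inequality holds because $g(x)=0$ and $u(x)=\max u$. Hence $r\ge g$. If $\beta(x)=x$, then $x\le n-1$ and the maximum defining $Qu(x)$ is attained at $y=x$, so that $r(x)=g(x)$.

Now fix $x\ge0$ and write $\beta=\beta(x)$, $z=x-\beta$ and $M=u(x)=u(\beta)$. We bound $r(x)$ in two ways. First, $u\ge0$ everywhere and $u(x+i)\ge M$ for $i\ge-z$, so
\begin{equation}\label{b1}
r(x)\le M\sum_{j>z}q_{-j}.
\end{equation}
Second, $r(\beta)-r(x)=\sum_iq_i(u(x+i)-u(\beta+i))$. Every term of this sum is non-negative, and the term with $i=-j$ equals $Mq_{-j}$ when $\beta<j\le z$. As $r(\beta)=g(\beta)$, we get
\begin{equation}\label{b2}
r(x)\le\sum_{j>\beta}q_{-j}(j-\beta)-M\sum_{\beta<j\le z}q_{-j}.
\end{equation}
If $M\le z-\beta$, then $M\le j-\beta$ for all $j>z$, and (\ref{b1}) gives (\ref{key}). If $M>z-\beta$, then $M\ge j-\beta$ for all $j\le z$, and (\ref{b2}) gives (\ref{key}). \hfill$\Box$

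\medskip
Let $\tau=\inf\{t\ge0:Z_t<0\}$, which is almost surely finite. For $B\ge1$ let $T_B=\inf\{t\ge0:Z_t\ge B\}$. The exit time $\zeta_B=\tau\wedge T_B$ has finite mean. Define
$$v(x)=x^++u(x),\qquad H(x)=x-E_x(Z_\tau),\qquad O_B(x)=E_x(Z_{T_B};\,T_B<\tau).$$
These three functions vanish for $x<0$. Optional stopping gives $O_B(x)=x-E_x(Z_\tau;\tau<T_B)$, and therefore
\begin{equation}\label{OH}
x^+\le O_B(x)\le H(x).
\end{equation}
The second lemma integrates (\ref{key}) along the path. It uses two classical devices, time reversal and the decomposition at successive minima; see Feller (1971, Chapter XII).

\begin{lemma}\label{L2}
For all $B\ge1$ we have $v\le(2+n/B)\,O_B$. In particular, $v\le2H$ and $v\le3O_n$.
\end{lemma}

\noindent{\bf Proof.} \ The last two assertions follow from the first, by letting $B\to\infty$ with (\ref{OH}) and by taking $B=n$. Since $-\A v=r-g$ on $[0,\infty)$ and $u\le n$, Dynkin's formula gives
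$$v(x)\le\Big(1+\frac nB\Big)O_B(x)+E_x\int_0^{\zeta_B}(r-g)(Z_t)\,dt .$$
So it is enough to prove that
\begin{equation}\label{goal}
E_x\int_0^{\zeta_B}(r-g)(Z_t)\,dt\le O_B(x),\qquad 0\le x<B .
\end{equation}

{\it Step 1.} Fix an integer $D\ge1$ and put $R(i)=E\int_0^{\zeta_D}\ind_{\{Z_t<i\}}dt$. This function is non-decreasing and vanishes for $i\le0$. We claim that
\begin{equation}\label{sub}
R(i+i')\le R(i)+R(i'),\qquad i\ge0,\ i'\in\mathbb Z .
\end{equation}
Only $i'>0$ needs proof. Let $(\Sigma_k)_{k\ge0}$ be the jump chain of $Z$, started at $0$. Then
$$\lambda R(i)=\sum_{k\ge0}P(0\le\Sigma_l<D\text{ for all }l\le k,\ \Sigma_k<i).$$
Reversing the order of the first $k$ steps in each term, we find that $\lambda R(i)$ is the expected number of $k\in\mathcal M$ with $\Sigma_k<i$, where
$$\mathcal M=\{k\ge0:\ 0\le\Sigma_k-\Sigma_l<D\text{ for all }l\le k\}.$$
Let $k_0$ be the first $k\in\mathcal M$ with $\Sigma_k\ge i$. It is a stopping time. Suppose that $k\in\mathcal M$ and $i\le\Sigma_k<i+i'$. Then $k\ge k_0$, the index $k-k_0$ belongs to the set $\mathcal M$ of the shifted walk $\Sigma_{k_0+\cdot}-\Sigma_{k_0}$, and $\Sigma_k-\Sigma_{k_0}<i'$. By the strong Markov property, the expected number of such $k$ is at most $\lambda R(i')$. This proves (\ref{sub}).

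Let $0\le s\le t$ and $z\ge0$. For $s<i\le t$, monotonicity and (\ref{sub}) give $R(s+t-z)\le R(i)+R(s+t+1-i-z)$. The map $i\mapsto s+t+1-i$ permutes $\{s+1,\dots,t\}$, so summation yields
\begin{equation}\label{sum}
(t-s)R(s+t-z)\le\sum_{i=s+1}^t\big[R(i)+R(i-z)\big].
\end{equation}

{\it Step 2.} For $j\ge1$ let $\gamma_j=\beta(j-1)<j$. For every $y\ge0$,
\begin{equation}\label{rj}
(j-\beta(y))^+\ind_{\{y<j+\beta(y)\}}\le\gamma_j\ind_{\{y<\gamma_j\}}+(j-\gamma_j)\ind_{\{y<j+\gamma_j\}}.
\end{equation}
Indeed, if $y<\gamma_j$, the right side equals $j$. If $y\ge\gamma_j$, there are two cases. Either $u(y)=u(j-1)$, so that $\beta(y)=\gamma_j$ and the two sides agree, or $u(y)>u(j-1)$, so that $\beta(y)\ge j$ and the left side is zero.

We combine (\ref{key}) and (\ref{rj}), and then apply (\ref{sum}) with $(s,t)=(0,\gamma_j)$ and with $(s,t)=(\gamma_j,j)$. For $z\ge0$ this gives
\begin{align*}
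E\int_0^{\zeta_D}r(z+Z_t)\,dt&\le\sum_{j\ge1}q_{-j}\big[\gamma_jR(\gamma_j-z)+(j-\gamma_j)R(j+\gamma_j-z)\big]\\
&\le\sum_{j\ge1}q_{-j}\sum_{i=1}^j\big[R(i)+R(i-z)\big]\\
&=E\int_0^{\zeta_D}\big[g(Z_t)+g(z+Z_t)\big]dt .
\end{align*}
The last line uses $(j-y)^+=\sum_{i=1}^j\ind_{\{y<i\}}$ for $y\ge0$. Dynkin's formula for $x^+$ shows that $E\int_0^{\zeta_D}g(Z_t)dt=O_D(0)$. Hence
\begin{equation}\label{piece}
E\int_0^{\zeta_D}(r-g)(z+Z_t)\,dt\le O_D(0)\le E(z+Z_{T_D};\,T_D<\tau).
\end{equation}

{\it Step 3.} Under $P_x$, cut $[0,\zeta_B)$ into pieces at the times when $Z$ reaches a new strict minimum. Given the past, a piece which starts at height $z\in[0,B)$ is a copy of $z+Z$ under $P$, run until $\zeta_{B-z}$. Apply (\ref{piece}) with $D=B-z$. The conditional mean of the integral of $r-g\ge0$ over the piece is at most the conditional mean of $Z_{T_B}\ind_{\{\text{the piece ends at }T_B\}}$. Exactly one piece ends at $T_B$ if $T_B<\tau$, and none does otherwise. Summing over the pieces gives (\ref{goal}). \hfill$\Box$

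\section{Barrier strategy}

We return to the L\'evy process $X$ and write $\overline X_t=\sup_{s\le t}X_s$. The barrier strategy at $b\ge0$ is $L^b_t=(\overline X_t-b)^+$. It is admissible. We denote its ruin time by $\tau^b$ and its value by $V_b$. If $\ee$ is an independent exponential time with rate $\delta$, then
\begin{equation}\label{rep}
V_b(x)=E_x\big(L^b_{\tau^b\wedge\ee}\big).
\end{equation}
This is finite, since (\ref{mean}) implies $E(\overline X_\ee)<\infty$. Put
$$m(b)=V_b(b)-b,\qquad\text{so that}\qquad V_b(x)=x+m(b)\quad\text{for }x\ge b .$$
As in Section 2, $\tau$ and $T_b$ denote the entrance times into $(-\infty,0)$ and $[b,\infty)$ of the uncontrolled process appearing in a formula. The strong Markov property gives
\begin{equation}\label{markov}
V_b(x)=E_x\big(e^{-\delta T_{b'}}V_b(X_{T_{b'}});\,T_{b'}<\tau\big),\qquad0\le x<b'\le b .
\end{equation}

For $z>0$, let
$$\mu(z)=a+\int\big[\max(y,-z)-y\ind_{\{|y|<1\}}\big]\Pi(dy)-\delta z .$$
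This function is continuous and decreases strictly to $-\infty$. Define
\begin{equation}\label{c}
c=\inf\{z>0:\mu(z)\le0\}.
\end{equation}
If $c=0$, we set $h(x)=x$. If $c>0$, then $\mu(c)=0$, and we build a L\'evy process $Y$ from $X$ as follows. Every downward jump larger than $c$ is shortened to size $c$, and independent extra downward jumps of size $c$ are added at rate $\delta$. The process $Y$ is not constant and has mean $\mu(c)=0$, so it oscillates. We set
\begin{equation}\label{h}
h(x)=x-E_x(Y_\tau),\qquad x\ge0 .
\end{equation}
Clearly $x\le h(x)\le x+c$. For a path $\omega$ started at $0$, let $N_t=-\inf_{s\le t}\omega_s$ and $F_x(\omega)=\inf\{N_t:N_t>x\}$. Then $-F_x(\omega)$ is the position at first passage below $-x$, so $h(x)=E(F_x(Y))$. It follows that $h$ is non-decreasing and right-continuous. Moreover, $x=E_x(Y_{T_b\wedge\tau})$ by Wald's identity. Substituting this in (\ref{h}) and using the strong Markov property, we obtain
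\begin{equation}\label{harm}
h(x)=E_x\big(h(Y_{T_b});\,T_b<\tau\big),\qquad0\le x<b .
\end{equation}

\begin{theorem}\label{T31}
Let $c>0$ and $0\le b\le c$. If $m(b)\ge h(y)-y$ for all $y\ge0$, then $V_b\ge h$ on $[0,\infty)$.
\end{theorem}

\noindent{\bf Proof.} \ For $x\ge b$ the claim is the hypothesis. For $x<b$ it then follows from (\ref{markov}) and (\ref{harm}), once we know that for Borel $f\ge0$,
\begin{equation}\label{XY}
E_x\big(e^{-\delta T_b}f(X_{T_b});\,T_b<\tau\big)=E_x\big(f(Y_{T_b});\,T_b<\tau\big).
\end{equation}
Let $X^0$ be $X$ with its jumps in $(-\infty,-c]$ removed, and let $T^0_b$ and $\tau^0$ be its entrance times. Let $\vartheta$ be the first time of a removed jump or an extra jump. Then $X=Y=X^0$ before $\vartheta$. The time $\vartheta$ is exponential and independent of $X^0$, so almost surely $\vartheta\ne T^0_b$ and $X^0$ is continuous at $\vartheta$. If $\vartheta<T_b^0$, then $Y_\vartheta<b-c\le0$, and also $X_\vartheta<0$ when $\vartheta$ is the time of a removed jump. Finally, $e^{-\delta t}$ is the probability that no extra jump occurs by time $t$. Hence both sides of (\ref{XY}) equal $E_x(f(X^0_{T^0_b});\,T^0_b<\tau^0\wedge\vartheta)$. \hfill$\Box$

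\medskip
We shall use a theorem of Skorohod; see Kallenberg (2002, Theorem 15.17). If $X^n$ and $X$ are L\'evy processes started at $0$ and $X^n_1\to X_1$ in distribution, then there are copies of $X^n$ which converge to $X$ in probability, uniformly on compact time intervals. When proving an inequality for limits of expectations, we may pass to subsequences and assume that this convergence is almost sure.

\begin{lemma}\label{usc}
Let $X^n$ be L\'evy processes with barrier values $V^n_b$. Suppose that, under $P$, $X^n_1\to X_1$ in distribution and the variables $\overline{X^n}_{\ee}$ are uniformly integrable. If $x_n\to x$ and $b_n\to b$ in $[0,\infty)$, then
$$\limsup_{n\to\infty}V^n_{b_n}(x_n)\le V_b(x).$$
In particular, $V_b(x)$ is upper semicontinuous in $(b,x)$.
\end{lemma}

\noindent{\bf Proof.} \ Use the above coupling for $x_n+X^n$ and $x+X$. The dividend processes $L^n$ and surplus processes $U^n$ converge to $L$ and $U$ uniformly on compact intervals. If $U_s<0$, then $U^n_s<0$ for large $n$, so the ruin times $\tau_n$ satisfy $\limsup\tau_n\le\tau^b$. Thus $\limsup L^n_{\tau_n\wedge\ee}\le L_s$ for every $s>\tau^b\wedge\ee$. By right-continuity this also holds for $s=\tau^b\wedge\ee$. Since $L^n_{\tau_n\wedge\ee}\le x_n+\overline{X^n}_\ee$, the claim follows from (\ref{rep}) and Fatou's lemma for uniformly integrable sequences. For the last assertion take $X^n=X$. \hfill$\Box$

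\section{Main results and proofs}

By Lemma \ref{usc}, the function $m$ attains its maximum over $[0,c]$ on a closed set. Define the barrier level
$$b^*=\min\{b\in[0,c]:\ m(b)\ge m(b')\text{ for all }b'\in[0,c]\}.$$
In other words, $b^*$ is the lowest of the levels in $[0,c]$ which are best for a company with large initial capital. It does not depend on $x$.

\begin{theorem}\label{T1}
Let $X$ be any L\'evy process satisfying (\ref{mean}), and let $\delta>0$. Then
$$h(x)\le V_{b^*}(x)\le V_*(x)\le2h(x),\qquad x\ge0 .$$
In particular, $V_{b^*}\ge\frac12V_*$. Moreover, the barrier at the level $c$ of (\ref{c}) satisfies $V_c\ge\frac13V_*$.
\end{theorem}

\begin{theorem}\label{T2}
The following statements hold within the class of models satisfying (\ref{mean}).

\noindent(i) Each of the bounds $h\le V_*\le2h$ is attained at $x=0$ in some model with $h(0)>0$.

\noindent(ii) For every $\kappa>1/2$ there are a model and an $x\ge0$ with $V_{b^*}(x)<\kappa V_*(x)$.

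\noindent(iii) For every $\kappa>(\sqrt5-1)/2$ there is a model in which each $b\ge0$ satisfies $V_b(x)<\kappa V_*(x)$ for some $x\ge0$.
\end{theorem}

The third theorem connects these bounds with exact optimality. Put $k(y)=\delta+\Pi((-\infty,-y))$ for $y>0$.

\begin{theorem}\label{T3}
Assume (\ref{mean}). Suppose that $\Pi(dy)=\pi_2(-y)dy$ on $(-\infty,0)$ and that, for some $\Lambda\ge1$,
\begin{equation}\label{Lam}
\frac{\pi_2(s+t)}{k(y+t)}\le\Lambda\,\frac{\pi_2(s)}{k(y)},\qquad0<s\le y,\ t>0 .
\end{equation}
Then there is a level $b\in[0,c]$ with $V_*\le\Lambda V_b$ on $[0,\infty)$. If $k$ is log-convex, then these hypotheses hold with $\Lambda=1$, and the barrier strategy at $b^*$ is optimal.
\end{theorem}

Sums and integrals of log-convex functions are log-convex. Hence $k$ is log-convex whenever $\pi_2$ is log-convex, and in particular when $\pi_2$ is completely monotone. So the case $\Lambda=1$ covers the optimality of a barrier in both the theorem and the conjecture of Yuen and Yin (2011).

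The proofs use three lemmas on a lattice approximation, in the spirit of the Markov chain method of Kushner and Dupuis (2001). Assume for now that $c>0$, and put $\chi(y)=\max(y,-c)$. Since $\mu(c)=0$, we can rewrite (\ref{gen}) as
\begin{equation}\label{gen2}
\Gamma f(x)=\frac12\sigma^2f''(x)+\delta cf'(x)+\int\big[f(x+y)-f(x)-f'(x)\chi(y)\big]\Pi(dy).
\end{equation}
For $n\ge1$ let $\eps=c/n$, and let $[y]$ be $y$ rounded towards zero to a multiple of $\eps$. Put $a_n=\delta c-\int\chi([y])\Pi(dy)$. Let $\Pi_n$ be the image of $\Pi|_{\{|y|\ge\eps\}}$ under $y\mapsto[y]$, plus atoms of mass
$$\frac{\sigma^2}{2\eps^2}+\frac{\max(\pm a_n,0)}{\eps}\qquad\text{at }\pm\eps .$$
Then $\int\chi\,d\Pi_n=\delta c$. Let $X^n$ be the compound Poisson process with L\'evy measure $\Pi_n$. Its generator $\Gamma_n$ has the form (\ref{gen2}), with $(0,\Pi_n)$ in place of $(\sigma^2,\Pi)$, and its level (\ref{c}) is again $c$. Let $Y^n$, $h_n$ and $V^n_b$ be the objects of Section 3 for $X^n$.

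We have $\eps a_n\to0$ by dominated convergence, because $\eps|\chi([y])|\le\min\{y^2,c(c+y^+)\}$. Now let $\phi_n$ be continuous functions with $|\phi_n(y)|\le C\min\{y^2,1+y^+\}$. Suppose that $\phi_n(y)/y^2$ converges, uniformly on bounded subsets of $\mathbb R\setminus\{0\}$, to a function $\psi$ which is continuous on $\mathbb R$. Treating the two added atoms separately and applying dominated convergence to the rest, we get
\begin{equation}\label{conv}
\int\phi_n\,d\Pi_n\longrightarrow\sigma^2\psi(0)+\int y^2\psi(y)\,\Pi(dy).
\end{equation}

\begin{lemma}\label{L41}
The processes $X^n$ satisfy the hypotheses of Lemma \ref{usc}, and $h_n(x)\to h(x)$ at every continuity point $x>0$ of $h$.
\end{lemma}

\noindent{\bf Proof.} \ Apply (\ref{conv}) to $e^{i\theta y}-1-i\theta\chi(y)$ and to $e^{i\theta\chi(y)}-1-i\theta\chi(y)$. This shows that the characteristic exponents of $X^n$ and $Y^n$ converge to those of $X$ and $Y$.

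Next,
$$X^n_t\le\sum_{s\le t}\chi(\Delta X^n_s)\le J^n_t+M^n_t+\delta ct,$$
where $J^n$ is the sum of the jumps larger than $c$, and $M^n$ is the compensated sum of $\chi(\Delta X^n_s)$ over the other jumps. The variable $J^n_\ee$ is stochastically dominated by the corresponding sum for $X$, which is integrable by (\ref{mean}). The variances $\int_{y\le c}\chi^2d\Pi_n$ of $M_1^n$ are bounded in $n$. By Doob's inequality, $\sup_{t\le\ee}M^n_t$ is therefore bounded in $L^2$. This proves the uniform integrability.

Finally, couple $Y^n$ and $Y$ so that they converge uniformly on compact intervals, and let $0<\eta<x$. Choose a time by which $Y$ has passed below $-x-\eta$. For large $n$, the running infima of $Y^n$ and $Y$ differ by less than $\eta$ up to that time, and then
$$F_{x-\eta}(Y)-\eta\le F_x(Y^n)\le F_{x+\eta}(Y)+\eta .$$
Since $0\le F_x(Y^n)\le x+c$, all limit points of $h_n(x)$ lie in $[h(x-\eta)-\eta,\,h(x+\eta)+\eta]$. Now let $\eta\downarrow0$. \hfill$\Box$

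\medskip
Put $p_i=\Pi_n(\{i\eps\})$. The process $Z=Y^n/\eps$ is of the type studied in Section 2, with $q_i=p_i$ for $i>-n$ and $q_{-n}=\delta+\sum_{j\ge n}p_{-j}$. We keep the notation $\A,u,v,H,O_n$ of that section. Let $\B f(x)=\sum_ip_i(f(x+i)-f(x))-\delta f(x)$. Then
$$\A f(x)-\B f(x)=\delta f(x-n)+\sum_{j>n}p_{-j}\big(f(x-n)-f(x-j)\big).$$
So $\B f=\A f$ on $\{0,\dots,n-1\}$ if $f$ vanishes on the negative integers, and $\B f\le\A f$ everywhere if $f$ is also non-decreasing. By Lemma \ref{L1},
\begin{equation}\label{Bv}
\B v(x)\le0\ \text{ for }x\ge0,\qquad\text{with equality if }u(x)>u(x-1).
\end{equation}
For integers $l,x\ge0$ let $\widehat V_l(x)=V^n_{l\eps}(x\eps)/\eps$, and let $\widehat V_l(x)=0$ for $x<0$.

\begin{lemma}\label{L42}
(i) There is an $l\in\{0,\dots,n-1\}$ with $\widehat V_l(l)-l\ge H(x)-x$ for all integers $x\ge0$.

\noindent(ii) $v\le3\widehat V_n$.

\noindent(iii) Under (\ref{Lam}), there is an $l\in\{0,\dots,n-1\}$ with $v\le\Lambda\widehat V_l$.
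\end{lemma}

\noindent{\bf Proof.} \ We first prove a comparison principle. Suppose that $f\ge0$ vanishes on the negative integers and that
\begin{equation}\label{comp}
\B f\ge0\ \text{ on }\{0,\dots,l\},\qquad f(l+i)-f(l)\le Ki\ \text{ for }i\ge0 .
\end{equation}
Then $f\le K\widehat V_l$. Indeed, conditioning on the first jump gives $\B\widehat V_l=0$ on $\{0,\dots,l\}$. The difference $w=f-K\widehat V_l$ satisfies $w(l+i)\le w(l)$. If its supremum were positive, it would be attained at some $x\in\{0,\dots,l\}$. There $\B w(x)\le-\delta w(x)<0$, which contradicts (\ref{comp}).

(i) From any $x\ge n$, the process $Z$ visits $\{0,\dots,n-1\}$ before $\tau$. Hence $H(x)-x=-E_x(Z_\tau)$ attains its maximum over $x\ge0$ at some $l\le n-1$. Also $\B H=\A H=0$ on $\{0,\dots,l\}$. Thus (\ref{comp}) holds with $f=H$ and $K=1$, and $\widehat V_l(l)\ge H(l)$.

(ii) We have $\B O_n=\A O_n=0$ on $\{0,\dots,n-1\}$ and $O_n(x)=x$ for $x\ge n$. By (\ref{OH}),
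$$\B O_n(n)\ge\sum_ip_i\max(i,-n)-\delta n=0 .$$
So $O_n\le\widehat V_n$, and Lemma \ref{L2} gives the claim.

(iii) For $j\ge2$ put $k_j=\delta+\sum_{i\ge j}p_{-i}=k(j\eps)$. We have $p_{-i}\ge\int_{i\eps}^{(i+1)\eps}\pi_2(s)ds$, with equality for $i\ge2$. Integrating (\ref{Lam}) in $s$ gives
\begin{equation}\label{Lamd}
\frac{p_{-(i+t)}}{k_{j+t}}\le\Lambda\frac{p_{-i}}{k_j},\qquad1\le i<j,\ t\ge1 .
\end{equation}
Let $d(x)=v(x)-v(x-1)-\ind_{\{x\ge0\}}$. This function is non-negative, and it vanishes for $x<0$ and for $x\ge n$. For $x\ge1$,
\begin{equation}\label{diff}
\B v(x)-\B v(x-1)=\B d(x)-k_{x+1}.
\end{equation}
Let $l\ge0$ be the smallest integer with $d(l+1)=0$. Then $l\le n-1$, and $\B v=0$ on $\{0,\dots,l\}$ by (\ref{Bv}). At $x=l+1$ the left side of (\ref{diff}) is non-positive, and so
\begin{equation}\label{first}
\sum_{y=0}^ld(y)p_{y-l-1}\le\B d(l+1)\le k_{l+2}.
\end{equation}
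Let $M=\max_{x>l}d(x)$ and suppose that $M>0$. The maximum is attained at some $x\ge l+2$. There $\B v(x)=0$, so the left side of (\ref{diff}) is non-negative. Therefore
$$k_{x+1}\le\B d(x)\le\sum_{y=0}^ld(y)p_{y-x}-Mk_{x+1}.$$
Apply (\ref{Lamd}) with $i=l+1-y$, $j=l+2$ and $t=x-l-1$, and then apply (\ref{first}). This shows that the last sum is at most $\Lambda k_{x+1}$. Hence $1+M\le\Lambda$, which is also true if $M=0$. Thus (\ref{comp}) holds with $f=v$ and $K=\Lambda$. \hfill$\Box$

\medskip
For real $x$, put $v_n(x)=\eps v(\lfloor x/\eps\rfloor)$. The next proof uses the standard It\^o argument, as in Avram et al. (2007) and Loeffen (2008). We apply it to a smoothed function, so no regularity of $V_*$ is needed.

\begin{lemma}\label{L43}
(Verification lemma) There is a non-decreasing right-continuous function $\bar v$ such that, along a subsequence, $v_n\to\bar v$ at the continuity points of $\bar v$, and
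$$V_*(x)\le\bar v(x)\le x+c,\qquad x\ge0 .$$
\end{lemma}

\noindent{\bf Proof.} \ The functions $\eps u(\lfloor x/\eps\rfloor)$ are non-decreasing with values in $[0,c]$. By Helly's theorem, a subsequence converges to a right-continuous non-decreasing function $\bar u$ at its continuity points. Put $\bar v(x)=x^++\bar u(x)$.

Let $\varrho$ be a smooth probability density with support in $(0,\eta)$, and set
$$f_n(x)=\int v_n(x+z)\varrho(z)dz,\qquad f(x)=\int\bar v(x+z)\varrho(z)dz .$$
Then $f\ge0$ on $\mathbb R$ and $f'\ge1$ on $[0,\infty)$. By (\ref{Bv}), $(\Gamma_n-\delta)v_n\le0$ on $[0,\infty)$, and by Fubini's theorem the same holds for $f_n$. Since $|v_n(x)-x^+|\le c$, the first two derivatives of $f_n$ are bounded uniformly in $n$. Along the subsequence, $f_n,f_n',f_n''$ converge locally uniformly to $f,f',f''$. So (\ref{conv}) applies to $\phi_n(y)=f_n(x+y)-f_n(x)-f_n'(x)\chi(y)$, and it gives $(\Gamma-\delta)f\le0$ on $[0,\infty)$.

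Let $\xi$ be admissible. Write $L=L^\xi$ and $U=U^\xi$, and let $L^{\rm cont}$ be the continuous part of $L$. By It\^o's formula there is a local martingale $M$ with $M_0=0$ such that, under $P_x$,
\begin{align*}
e^{-\delta t}f(U_t)={}&f(x)+M_t+\int_0^te^{-\delta s}(\Gamma-\delta)f(U_{s-})ds-\int_0^te^{-\delta s}f'(U_{s-})dL^{\rm cont}_s\\
&-\sum_{0\le s\le t}e^{-\delta s}\big[f(U_s+\Delta L_s)-f(U_s)\big].
\end{align*}
For $s\le\tau^\xi$ we have $U_{s-}\ge0$, and also $U_s\ge0$ if $\Delta L_s>0$. Therefore
$$\int_{[0,t\wedge\tau^\xi]}e^{-\delta s}dL_s\le f(x)+M_{t\wedge\tau^\xi}.$$
Localization and monotone convergence give $V_\xi(x)\le f(x)\le\bar v(x+\eta)$. Now let $\eta\downarrow0$. \hfill$\Box$

\medskip
We can now prove the three theorems. All limits in $n$ are taken along the subsequence of Lemma \ref{L43}, or along a further subsequence.

\medskip
\noindent{\bf Proof of Theorem \ref{T1}.} \ Suppose first that $c=0$, and let $z>0$. Adding the positive drift $-\mu(z)$ to $X$ does not decrease $V_*$, and it changes the level (\ref{c}) to $z$. Lemma \ref{L43} then gives $V_*(x)\le x+z$. Since $z$ is arbitrary and $V_0(x)\ge x$, we get $V_*(x)=V_0(x)=x=h(x)$, and all assertions hold.

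Now let $c>0$. Since $h_n(x)=\eps H(\lfloor x/\eps\rfloor)$, Lemma \ref{L2} says that $v_n\le2h_n$. By Lemmas \ref{L41} and \ref{L43}, $\bar v\le2h$ outside a countable subset of $[0,\infty)$. Both functions are right-continuous, so $V_*\le\bar v\le2h$ on $[0,\infty)$.

By Lemma \ref{L42}(i), there are levels $b_n\in[0,c]$ with $V^n_{b_n}(b_n)-b_n\ge h_n(x)-x$ for all real $x\ge0$. We may assume that $b_n\to b$. Lemmas \ref{usc} and \ref{L41} give $m(b)\ge h(x)-x$ at the continuity points $x>0$ of $h$, and hence for all $x\ge0$. As $m(b^*)\ge m(b)$, Theorem \ref{T31} yields $V_{b^*}\ge h$.

Finally, Lemma \ref{L42}(ii) says that $v_n(x)\le3V^n_c(\eps\lfloor x/\eps\rfloor)$. By Lemma \ref{usc}, $\bar v(x)\le3V_c(x)$ at the continuity points $x>0$ of $\bar v$. Any $x\ge0$ is a decreasing limit of such points, and $V_c$ is upper semicontinuous. Hence $V_*\le\bar v\le3V_c$ on $[0,\infty)$. \hfill$\Box$

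\medskip
\noindent{\bf Proof of Theorem \ref{T2}.} \ Part (i) is shown in Example 5.2 below, and parts (ii) and (iii) in Example 5.3. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{T3}.} \ If $k$ is log-convex, it is convex, and we may take $\pi_2=-k'_+$. For $s\le y$, both factors in
$$\frac{\pi_2(s+t)}{k(y+t)}=\frac{\pi_2(s+t)}{k(s+t)}\cdot\frac{k(s+t)}{k(y+t)}$$
are non-increasing in $t$. So (\ref{Lam}) holds with $\Lambda=1$.

For $c=0$ we have seen that $V_*=V_0$, so let $c>0$. By Lemma \ref{L42}(iii), there are $b_n\in[0,c]$ with $v_n(x)\le\Lambda V^n_{b_n}(\eps\lfloor x/\eps\rfloor)$, and we may assume that $b_n\to b$. The last paragraph of the proof of Theorem \ref{T1} applies and gives $V_*\le\Lambda V_b$.

It remains to replace $b$ by $b^*$ when $\Lambda=1$. In that case $V_b=V_*$, so $b$ maximizes $m$. Thus $b^*\le b$ and $m(b^*)=m(b)$. The function $V_*(y)-y$ is non-decreasing, because extra capital can be paid out at once, and it equals $m(b)$ for large $y$. Hence
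$$V_*(y)\le y+m(b^*)=V_{b^*}(y),\qquad y\ge b^* .$$
So $V_b=V_{b^*}$ on $[b^*,\infty)$. By (\ref{markov}) with $b'=b^*$, the two functions also agree on $[0,b^*)$. \hfill$\Box$

\section{Examples}

The first example makes Theorem \ref{T1} explicit when there are no upward jumps. The next two prove Theorem \ref{T2}, and the last illustrates Theorem \ref{T3}.

\medskip
\noindent{\bf Example 5.1.} (No upward jumps) \ Let $\Pi((0,\infty))=0$ and $c>0$. Let $\Psi$ and $\Psi_Y$ be the Laplace exponents of $X$ and $Y$. The scale functions $W^{(\delta)}$ and $W_Y$ have Laplace transforms $1/(\Psi-\delta)$ and $1/\Psi_Y$, and for $Y$ we have $P_x(T_b<\tau)=W_Y(x)/W_Y(b)$; see Kyprianou (2006, Theorem 8.1). By (\ref{harm}), $h$ is a multiple of $W_Y$. The variance of $Y_1$ is
$$s_Y^2=\sigma^2+\int\min(y^2,c^2)\,\Pi(dy)+\delta c^2 .$$
Since $h(x)\sim x$ as $x\to\infty$ and $\Psi_Y(\theta)\sim s_Y^2\theta^2/2$ as $\theta\downarrow0$, we find $h=\frac12s_Y^2W_Y$. Moreover, $\Psi_Y-(\Psi-\delta)$ is the Laplace transform of a finite signed measure on $[c,\infty)$. The difference $W^{(\delta)}-W_Y$ is the convolution of this measure with $W^{(\delta)}*W_Y$, so it vanishes on $[0,c)$. Hence, for every law of the claims,
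$$\tfrac12s_Y^2\,W^{(\delta)}(x)\le V_{b^*}(x)\le V_*(x)\le s_Y^2\,W^{(\delta)}(x),\qquad0\le x<c .$$
\hfill$\Box$

\medskip
\noindent{\bf Example 5.2.} (Equality in the bounds) \ Let $\delta=1$. If $X_t=t$, then $c=1$ and $V_0(0)=1$, so $V_*(0)=1$ by Lemma \ref{L43}. Here $s_Y^2=1$ and $W^{(1)}(x)=e^x$, which gives $h(0)=1/2$. Thus $V_*(0)=2h(0)$. Note also that $V_c(0)=1/e$.

If $X$ is a Poisson process with rate $1$, then again $c=1$ and $V_*(0)=1$. Now $Y$ is a simple symmetric random walk, so $h(0)=1=V_*(0)$. \hfill$\Box$

\medskip
\noindent{\bf Example 5.3.} (A simple random walk with fractional capital) \ Fix $0<\alpha<1$. For $\eta>0$, let $X$ jump by $+1$ at rate $1$ and by $-1$ at rate $e^{-(1-\alpha)\eta}$, and let $\delta=(e^{\alpha\eta}-1)(1-e^{-\eta})$. Put
$$\omega(s)=e^{\alpha s}-e^{-s},\qquad W(i)=\omega((i+1)\eta).$$
Then $W(-1)=0$ and $\Gamma W=\delta W$ on the non-negative integers. Hence, for integers $0\le i\le l$,
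$$V_l(i)=\frac{W(i)}{W(l+1)-W(l)},\qquad E(e^{-\delta T_l};T_l<\tau)=\frac{W(0)}{W(l)} .$$

Let $0\le x<1$ and $l\le b<l+1$. The integer part of the surplus under the barrier $b$, started at $x$, is the surplus under the barrier $l$, started at $0$. So the two ruin times coincide. With $X_0=0$ we have $(x+\overline X_t-b)^+\le(\overline X_t-l)^++x\ind_{\{\overline X_t\ge l\}}$. Therefore (\ref{rep}) gives
\begin{equation}\label{ex}
V_b(x)\le V_l(0)+x\,\frac{W(0)}{W(l)} .
\end{equation}
In the same way $V_b(b)=V_l(l)$, so $m(b)\le m(l)$. On the other hand, the company can pay $x$ at once and then use an integer barrier. Thus $V_*(x)\ge x+A_\eta$, where $A_\eta=\sup_lV_l(0)$.

Now let $\eta\downarrow0$. For fixed $l$,
$$V_l(0)\to1,\qquad m(l)\to1,\qquad W(0)/W(l)\to1/(l+1),$$
and $W(0)/W(l)$ is decreasing in $l$. By the mean value theorem,
$$A_\eta\to\rho=\frac{\omega'(0)}{\min_{s\ge0}\omega'(s)}=\alpha^{-(1-\alpha)/(1+\alpha)} .$$
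As $\alpha$ ranges over $(0,1)$, the number $\rho$ takes every value in $(1,\infty)$.

To prove Theorem \ref{T2}(ii), note that $c=(1-e^{-(1-\alpha)\eta})/\delta$ for small $\eta$, so that $\eta c\to(1-\alpha)/\alpha$. Since $\omega''(0)<0$, we can fix $s\in(0,(1-\alpha)/\alpha)$ such that $\omega$ is strictly concave on $[0,s]$. Then $\lfloor s/\eta\rfloor\le c$ for small $\eta$, and
$$\eta\,m(\lfloor s/\eta\rfloor)\to\omega(s)/\omega'(s)-s>0 .$$
Hence $m(b^*)\to\infty$, which forces $b^*\to\infty$. By (\ref{ex}),
$$\limsup_{\eta\downarrow0}\frac{V_{b^*}(x)}{V_*(x)}\le\frac{\rho}{\rho+x}.$$
The right side tends to $1/2$ as $\rho\downarrow1$ and $x\uparrow1$.

To prove Theorem \ref{T2}(iii), choose $\alpha$ so that $\rho=(1+\sqrt5)/2$. For the barriers below $1$, (\ref{ex}) gives
$$\limsup_{\eta\downarrow0}\ \sup_{b<1}\frac{V_b(0)}{V_*(0)}\le\frac1\rho .$$
For the other barriers, fix $l_0\ge1$. If $1\le l\le l_0$, the right side of (\ref{ex}) has a limit of at most $3/2<\rho$. If $l>l_0$, it is at most $A_\eta+W(0)/W(l_0)$, which tends to $\rho+1/(l_0+1)$. As $l_0$ is arbitrary,
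$$\limsup_{\eta\downarrow0}\ \sup_{b\ge1}\frac{V_b(x)}{V_*(x)}\le\frac\rho{\rho+x}.$$
As $x\uparrow1$, the right side tends to $\rho/(\rho+1)=1/\rho=(\sqrt5-1)/2$. \hfill$\Box$

\medskip
\noindent{\bf Example 5.4.} (Perturbed densities) \ Let $\pi_0$ be a completely monotone L\'evy density on $(0,\infty)$, for instance a mixed-exponential or tempered stable one. It satisfies (\ref{Lam}) with $\Lambda=1$. Any measurable $\pi_2$ with $\pi_0\le\pi_2\le K\pi_0$ then satisfies (\ref{Lam}) with $\Lambda=K^2$. So, for every drift, every Gaussian part and all upward jumps obeying (\ref{mean}), some barrier earns at least the fraction $\max\{K^{-2},1/2\}$ of the optimal value from every initial capital. \hfill$\Box$

\medskip
\noindent{\bf Remark.} \ The constants in $h\le V_*\le2h$ and in $V_{b^*}\ge V_*/2$ are exact. Two related constants are not determined here. The best guarantee for the explicit level $c$ lies in $[1/3,\,1/e]$, by Theorem \ref{T1} and Example 5.2. The best guarantee for a level that may be chosen freely in each model, but must serve all initial capitals, lies in $[1/2,\,(\sqrt5-1)/2]$. \hfill$\Box$

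\begin{thebibliography}{99}
\bibitem{APP} Avram, F., Palmowski, Z. and Pistorius, M.R. (2007). On the optimal dividend problem for a spectrally negative L\'evy process. {\it Annals of Applied Probability} 17, 156--180.
\bibitem{AM} Azcue, P. and Muler, N. (2005). Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model. {\it Mathematical Finance} 15, 261--308.
\bibitem{BKY} Bayraktar, E., Kyprianou, A.E. and Yamazaki, K. (2013). On optimal dividends in the dual model. {\it ASTIN Bulletin} 43, 359--372.
\bibitem{CY} Cohen, A. and Young, V.R. (2021). Optimal dividend problem: asymptotic analysis. {\it SIAM Journal on Financial Mathematics} 12; arXiv:2007.10834.
\bibitem{dF} de Finetti, B. (1957). Su un'impostazione alternativa della teoria collettiva del rischio. {\it Transactions of the XVth International Congress of Actuaries} 2, 433--443.
\bibitem{F} Feller, W. (1971). {\it An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd edition. Wiley.
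\bibitem{G} Gerber, H.U. (1969). Entscheidungskriterien f\"ur den zusammengesetzten Poisson-Prozess. {\it Mitteilungen der Vereinigung Schweizerischer Versicherungsmathematiker} 69, 185--227.
\bibitem{Ka} Kallenberg, O. (2002). {\it Foundations of Modern Probability}, 2nd edition. Springer.
\bibitem{KD} Kushner, H.J. and Dupuis, P. (2001). {\it Numerical Methods for Stochastic Control Problems in Continuous Time}, 2nd edition. Springer.
\bibitem{Ky} Kyprianou, A.E. (2006). {\it Introductory Lectures on Fluctuations of L\'evy Processes with Applications}. Springer.
\bibitem{KRS} Kyprianou, A.E., Rivero, V. and Song, R. (2010). Convexity and smoothness of scale functions and de Finetti's control problem. {\it Journal of Theoretical Probability} 23, 547--564.
\bibitem{L} Loeffen, R.L. (2008). On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes. {\it Annals of Applied Probability} 18, 1669--1680.
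\bibitem{LR} Loeffen, R.L. and Renaud, J.-F. (2010). De Finetti's optimal dividends problem with an affine penalty function at ruin. {\it Insurance: Mathematics and Economics} 46, 98--108.
\bibitem{M} Miao, L. (2026). When are dividend barriers optimal? A distributional characterization in renewal risk models. arXiv:2611.00827.
\bibitem{N} Noba, K. (2021). On the optimality of double barrier strategies for L\'evy processes. {\it Stochastic Processes and their Applications} 131, 73--102.
\bibitem{YYS} Yin, C., Yuen, K.C. and Shen, Y. (2015). Convexity of ruin probability and optimal dividend strategies for a general L\'evy process. {\it The Scientific World Journal} 2015; arXiv:1101.0449.
\bibitem{YY} Yuen, K.C. and Yin, C. (2011). On optimality of the barrier strategy for a general L\'evy risk process. arXiv:1101.0447.
\end{thebibliography}

\end{document}
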